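\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ob}{\overline{O}}

\title{The Minimum Number of Overlapping Customers in Many-Server Queues: When Batches Are Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the mean number of other customers that a customer meets in a service system with throughput $\lambda$. The minimum is over all arrival, admission and staffing policies, with or without abandonment, that do not know a service time before it begins. For continuous service distributions with finite mean $1/\mu$, we reduce the problem, to first order as $\lambda\to\infty$, to a deterministic energy problem. We solve that problem for every gamma distribution. If the shape is at most two, the value $2\lambda/\mu$ of steady arrivals is asymptotically optimal. If the shape exceeds two, it is asymptotically optimal to admit equal batches at equal intervals, and the interval does not depend on $\lambda$. Among arrival processes independent of the service times, this schedule is exactly optimal whenever its batch size is an integer, and it is then the only stationary optimum. We also find, to first order, the fewest servers with which this minimum can be reached, and we prove that batches are optimal for lognormal service times with $\sigma\le 1/4$.
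\end{abstract}

\section{Introduction}

If a clinic or a gym must serve a given number of people each day, how few of them need ever meet? The COVID-19 pandemic made this a practical question, since each meeting is a possible transmission and a contact to be traced. A facility can spread its visitors out as evenly as possible, or it can do the opposite and admit them in timed groups. Spreading keeps the room less crowded, but a visitor then meets both those who came earlier and those who come later. Grouping makes the room fuller, but a visitor mostly meets a single group.

The queueing literature has computed overlaps in many specified systems. \citet{kang} use overlap times to define a reproduction number for a facility. Overlap times are analyzed for one server by \citet{single}, for infinitely many by \citet{infinite}, and for time-varying many-server queues by \citet{koxu}, while \citet{newman} study the resulting infections. \citet{boxma} find the distribution of the number of overlaps in several first-come first-served queues. Our starting point is \citet{source}, who approximate the mean and variance of this number in the Erlang-A queue. They obtain the mean $2\lambda/\mu$ in the underloaded regime, observe that the infinite server queue gives a lower bound when nobody abandons, and propose to control overlaps through the arrival rate, the service distribution and the number of servers. Reducing overlaps is also the subject of \citet{xu}, and \citet{batch} close their study of batch arrivals by proposing the design of systems that minimize overlap times. We know of no earlier result that identifies the smallest possible number of overlaps over all policies.

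We show that this design problem is a ground state problem for particles on a line whose pair potential is the tail of the service distribution. For such problems, \citet{likos} predicted that a partly negative Fourier transform makes particles pile up on a lattice. \citet{suto1} proved that the sign of the transform separates uniform from non-uniform ground states at high density, but also that a negative part need not produce a lattice. Exact solutions are known for a class of potentials of finite range, by \citet{suto2}, and for $(1+x^\alpha)^{-1}$ with $\alpha>2$ an even integer, by \citet{edwin}. The latter is the closest mathematical work; its potentials are log-logistic tails. Like Edwin, we use the linear programming bound of \citet{cohn}. Edwin's auxiliary function is band-limited. Ours instead coincides with the potential beyond the first lattice spacing, and this lets us treat every real gamma shape, down to the transition, without computer assistance. We must also handle feedback and a finite number of servers, which have no counterpart in those papers.

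\subsection{Main Contributions of the Paper}

All results concern the long-run mean number of overlaps, for continuous service times with finite mean that are not known before they begin.
\begin{itemize}
\item We characterize the least cost of overlaps and servers over all policies, to first order in the throughput (Theorem~\ref{thm:fluid}). If the service hazard rate is bounded, no policy in the Halfin--Whitt regime improves on $2\lambda/\mu$ to first order (Corollary~\ref{cor:steady}).
\item We find the minimum number of overlaps for all gamma service times, to first order in general and exactly for open-loop arrivals with an integer batch size. Steady arrivals are optimal up to shape two, and periodic batches are optimal beyond it (Theorem~\ref{thm:main}).
\item For gamma shapes above two, we find the first-order staffing level that is necessary and sufficient to reach the minimum (Theorem~\ref{thm:staff}).
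\item We give a condition on the shape of a general density under which batches are optimal, and verify it for lognormal service times with $\sigma\le1/4$ (Section~\ref{sec:other}).
\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:model} defines the systems that we compare and reduces the design problem to a fluid problem. Section~\ref{sec:min} solves the fluid problem and reports numerical values. Section~\ref{sec:conc} lists what remains open.

\section{The Queueing Model}\label{sec:model}

The service time $S>0$ has a continuous distribution function $G$ and mean $1/\mu<\infty$. We put $K(t)=\mathbb{P}(S>|t|)$ and write $\widehat F(\omega)=\int F(t)\cos(\omega t)\,dt$ for even $F$. Thus
\begin{equation}\label{eq:Khat}
\widehat K(\omega)=\frac{2\,\E[\sin\omega S]}{\omega},\qquad \widehat K(0)=\frac2\mu .
\end{equation}

We describe a system by the customers that it serves. They carry times $0\le t_1\le t_2\le\cdots$, and the visit of customer $i$ contains the interval $[t_i,t_i+S_i)$. The system is \emph{admissible} if each $S_i$ has law $G$ and is independent of $(t_1,\dots,t_i,S_1,\dots,S_{i-1})$. It \emph{has $c$ servers}, where $c\le\infty$, if no instant lies in more than $c$ of these intervals. An admissible system is \emph{open-loop} if the whole sequence $(t_i)$ is independent of $(S_i)$.

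Taking $t_i$ to be the start of the $i$th service shows that the $G_t/GI/c+GI$ queue is admissible. It remains so under any admission control, staffing rule or nonpreemptive discipline that does not look at future service times. A queue with exogenous arrivals in which everyone is served is open-loop under any discipline, if we let $t_i$ be the arrival times and put $c=\infty$.

Let $N(t)$ count the customers with $t_i<t$, and let $P(t)$ count the pairs among them whose visits intersect. We assume that $\E N(t)<\infty$, and define the throughput and the mean number of overlaps by
\[
\lambda=\liminf_{t\to\infty}\frac{\E N(t)}{t}\in(0,\infty),\qquad
\Ob=\liminf_{t\to\infty}\frac{2\,\E P(t)}{\E N(t)} .
\]
The $M/G/\infty$ queue has $\Ob=2\lambda/\mu$. We do not count meetings with customers who abandon. Adding them to $P(t)$ would preserve all of our lower bounds.

\subsection{Fluid Analysis}

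For a finite measure $\nu$ of starting times, define its energy and its fluid occupancy by
\[
\cE(\nu)=\iint K(t-s)\,\nu(ds)\nu(dt),\qquad q_\nu(t)=\int_{s\le t}K(t-s)\,\nu(ds),
\]
and let $\|q_\nu\|=\sup_tq_\nu(t)$. Given a price $\beta\ge0$ for each server, put
\[
v_T(\beta)=T\inf_\nu\big\{\cE(\nu)+\beta\|q_\nu\|\big\},\qquad v(\beta)=\liminf_{T\to\infty}v_T(\beta),
\]
where $\nu$ ranges over probability measures on $[0,T]$. Our lower bounds on $v$ come from the following standard form of the linear programming bound \cite{cohn,edwin}.

\begin{lemma}\label{lem:lp}
Let $F$ be even, continuous and integrable, with $\widehat F\ge0$. As $T\to\infty$, uniformly over probability measures $\nu$ on $[0,T]$,
\[
T\iint F(t-s)\,\nu(ds)\nu(dt)\ge\widehat F(0)-o(1).
\]
\end{lemma}
\begin{proof}
The double integral defines a positive semidefinite form $\langle\cdot,\cdot\rangle$ on finite signed measures. Let $\pi$ have density $1/T$ on $[-\sqrt T,T+\sqrt T]$. Both $T\langle\nu,\pi\rangle$ and $T\langle\pi,\pi\rangle$ equal $\widehat F(0)+o(1)$. Now expand $\langle\nu-\pi,\nu-\pi\rangle\ge0$.
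\end{proof}

The next theorem shows that $v$ governs the stochastic problem. In particular, feedback and abandonment bring no first-order gain at a given throughput. We read $\beta c$ as zero when $\beta=0$.

\begin{theorem}\label{thm:fluid}
Fix $\beta\ge0$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] There is a constant $C=C(G,\beta,\varepsilon)$ such that every admissible system with $c$ servers satisfies $\Ob+\beta c\ge(v(\beta)-\varepsilon)\lambda-C$.
\item[(ii)] There are loss systems with periodic Poisson arrivals and arbitrarily large throughput for which $\Ob+\beta c\le(v(\beta)+\varepsilon)\lambda$.
\item[(iii)] Every open-loop system satisfies $\Ob\ge v(0)\lambda-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Choose $T$ with $v_T(\beta)>v(\beta)-\varepsilon/2$, and note that $v_T(\beta)>0$. Let $\delta>0$, and let $W$ be an interval of length at most $T$. Put $\nu=\sum_{t_i\in W}\delta_{t_i}$, let $N$ be its mass, and define
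\[
X(t)=\sum_{t_i\in W}\big(\mathbf 1\{t_i+S_i\le t\}-G(t-t_i)\big).
\]
For fixed $t$, admissibility makes this a sum of martingale differences, so $\E X(t)^2\le\E N$. As $G$ is uniformly continuous, there are points $\inf W=x_0<\dots<x_J=\infty$ with $G(x_j-s)-G(x_{j-1}-s)\le\delta$ for all $s\in W$, where $J$ depends only on $G,T,\delta$. Both parts of $X$ are monotone in $t$. Hence, with $Z=\max_j|X(x_j)|$,
\[
\sup_tX(t)\le\delta N+Z,\qquad \E Z^2\le J\,\E N .
\]
Let $P_W$ count the overlapping pairs among these $N$ customers. The number of other pairs is at most
\[
\sum_{t_j\in W}\#\{i:t_i\in W,\ t_i+S_i\le t_j\}\le\sum_{t_i,t_j\in W}G(t_j-t_i)+N(\delta N+Z).
\]
Since $\cE(\nu)=N^2-2\sum G(t_j-t_i)$, we get $2P_W\ge\cE(\nu)-N-2N(\delta N+Z)$. Moreover, $q_\nu(t)-X(t)$ counts those of the $N$ intervals $[t_i,t_i+S_i)$ that contain $t$, so $\|q_\nu\|\le c+\delta N+Z$. The definition of $v_T$ and the bound $NZ\le\delta N^2+Z^2/\delta$ now give
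\[
2P_W+\beta cN\ge\Big(\frac{v_T(\beta)}{T}-2(2+\beta)\delta\Big)N^2-N-\frac{2+\beta}{\delta}Z^2 .
\]
Take $\delta$ with $2(2+\beta)\delta T<\min\{\varepsilon/2,v_T(\beta)\}$, and split $[0,t)$ into $\lceil t/T\rceil$ such intervals. Taking expectations, summing and using the Cauchy--Schwarz inequality, we obtain
\[
2\,\E P(t)+\beta c\,\E N(t)\ge(v(\beta)-\varepsilon)\frac{(\E N(t))^2}{T\lceil t/T\rceil}-C\,\E N(t).
\]
Divide by $\E N(t)$ and let $t\to\infty$.

(ii) Fix $\delta>0$ and $d>0$ with $K(d)>0$. Choose $R>2d$ with $2\sum_{r>R/d-2}K(rd)\le\delta K(d)$. For a probability measure $\nu$ on $[0,T]$, the masses $\nu_k=\nu[kd,(k+1)d)$ satisfy
\[
K(d)\sum_k\nu_k^2\le\cE(\nu),\qquad K(d)\max_k\nu_k\le\|q_\nu\|.
\]
Repeat $\nu$ with a period $T'\in[T+R,T+R+d]$ that is a multiple of $d$. Different copies are at distance at least $R$. By the Cauchy--Schwarz inequality, the interaction of one copy with all the others is at most $\delta\cE(\nu)$. Likewise, the total occupancy is at most $(1+\delta)\|q_\nu\|$.

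Let the arrivals be Poisson with mean measure $\Lambda T'$ times this periodic measure. With infinitely many servers, twice the expected number of overlapping pairs is at most $(1+\delta)(\Lambda T')^2\cE(\nu)$ per period. The number of others present at an arrival is Poisson with mean at most $(1+\delta)\Lambda T'\|q_\nu\|$. The loss system with $c=\lceil(1+2\delta)\Lambda T'\|q_\nu\|\rceil$ serves a subset of these customers, and it therefore loses a vanishing fraction of them as $\Lambda\to\infty$. Thus
\[
\Ob+\beta c\le(1+2\delta+o(1))\,T'\big(\cE(\nu)+\beta\|q_\nu\|\big)\lambda .
\]
It remains to take $\delta$ small, $T$ large with $v_T(\beta)$ close to $v(\beta)$, and $\nu$ nearly optimal.

(iii) Conditioning on $(t_i)$ gives
\[
2\,\E P(t)+\E N(t)\ge\E\sum_{i,j\le N(t)}K(t_i-t_j)\ge\frac{v_t(0)}{t}(\E N(t))^2 .
\]
Again divide by $\E N(t)$ and let $t\to\infty$.
\end{proof}

\subsection{Analysis of Steady Arrivals}

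We can now say when the value $2\lambda/\mu$ can be improved. The criterion in part (i) below is the Fourier criterion of \cite{likos,suto1} in queueing terms.

\begin{corollary}\label{cor:steady}
\begin{enumerate}
\item[(i)] We have $1/\mu\le v(0)\le2/\mu$, and $v(0)=2/\mu$ if and only if $\E[\sin\omega S]\ge0$ for all $\omega>0$.
\item[(ii)] If $G(t)=o(t^2)$ as $t\downarrow0$, then $v(0)<2/\mu$.
\item[(iii)] If $G$ has a hazard rate bounded by $H$, then admissible systems with $c<\infty$ servers satisfy
\[
\Ob\ge\frac{2\lambda}{\mu}-2\Big(\frac H\mu-1\Big)\Big(c-\frac\lambda\mu\Big)-o(\lambda)\qquad(\lambda\to\infty).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Lemma~\ref{lem:lp} with $F(t)=\E(1-|t|/S)^+\le K(t)$ gives the lower bound, and uniform $\nu$ gives the upper bound. If $\widehat K\ge0$, apply the lemma to $K$. If $\widehat K(\omega)<0$, a density proportional to $1+\cos\omega t$ gives $T\cE(\nu)\to\widehat K(0)+\widehat K(\omega)/2<2/\mu$.

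(ii) Otherwise $K$ would be a characteristic function with $1-K(t)=o(t^2)$, which forces $K\equiv1$.

(iii) Note that $H\ge\mu$. Let $g$ be the density, let $\nu$ be a probability measure, and put $q=q_\nu$ and $r=g*\nu\le Hq$. We have $\int q=1/\mu$ and $\int r=1$. Also $2\int qr=\cE(\nu)$, because
\[
\int_0^\infty\big(K(u+x)g(u)+g(u+x)K(u)\big)\,du=K(x)\qquad(x\ge0).
\]
Integrating $(\|q\|-q)(Hq-r)\ge0$ yields $\cE(\nu)+2(H/\mu-1)\|q\|\ge2H\int q^2$. Lemma~\ref{lem:lp} with $F(x)=\int_0^\infty K(u)K(u+|x|)\,du$ gives $T\int q^2\ge\mu^{-2}-o(1)$. Hence $v(2H/\mu-2)\ge2H/\mu^2$, and Theorem~\ref{thm:fluid}(i) applies.
\end{proof}

\begin{remark}[Erlang-A system]
Exponential service times satisfy the criterion in (i). Thus the underloaded value $2\lambda/\mu$ found in \cite{source} is, to first order, the least possible under any time-varying arrival rate, staffing level or abandonment rate.
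\end{remark}

\begin{remark}[Halfin--Whitt regime]
When $c=\lambda/\mu+o(\lambda)$, part (iii) gives $\Ob\ge2\lambda/\mu-o(\lambda)$. For bounded hazard rates, a first-order reduction in overlaps therefore requires a positive fraction of idle capacity.
\end{remark}

\section{The Minimum Number of Overlaps}\label{sec:min}

Corollary~\ref{cor:steady} tells us when steady arrivals can be beaten, but not what should replace them. The simplest candidate admits $\lambda L$ customers at each multiple of $L$ and serves them at once. It has
\begin{equation}\label{eq:kappa}
\Ob=\lambda\kappa(L)-1,\qquad\text{where}\quad\kappa(L)=L\sum_{k\in\mathbb Z}K(kL).
\end{equation}
In particular $v(0)\le\kappa(L)$ for every $L>0$. In this section we prove matching lower bounds.

\subsection{An Optimality Test for Batches}

Call $G$ \emph{regular} if it has a density $g\in C^1[0,\infty)\cap C^2(0,\infty)$ with $g(0)=0$, and $g,g',g''$ decay faster than every power. Sums over $k$ will run over $k\ge1$ unless marked otherwise. For regular $G$,
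\begin{equation}\label{eq:kprime}
\kappa'(L)=1-2\sum_k\big(kL\,g(kL)-K(kL)\big),
\end{equation}
which tends to $1$ as $L\to\infty$. Given $L$, define
\begin{align*}
h(t)&=-\sum_kk\,g'(kL+|t|), &&t\in\mathbb R,\\
D(u)&=\sum_kk\big(K(kL-u)-K(kL+u)-2u\,g(kL)\big), &&|u|\le L.
\end{align*}
The function $D$ is odd and belongs to $C^2[-L,L]$, and for $|u|<L$,
\begin{align}
D'(u)&=\sum_kk\big(g(kL-u)+g(kL+u)-2g(kL)\big),\label{eq:D1}\\
D'''(u)&=\sum_kk\big(g''(kL-u)+g''(kL+u)\big).\label{eq:D3}
\end{align}
Collecting terms at $u=L$ gives $D(L)=\kappa'(L)$ and $D'(L)=g(0)$. So if $\kappa'(L)=0$, then
\begin{equation}\label{eq:zeros}
D(0)=D'(0)=D''(0)=0,\qquad D(L)=D'(L)=0 .
\end{equation}

\begin{lemma}\label{lem:test}
Let $G$ be regular and $\kappa'(L)=0$. Put $\Delta(t)=(L-|t|)^+$ and $f=\Delta*h$. Then $\widehat f(0)=\kappa(L)$ and
\[
K(t)-f(t)=\begin{cases}D(L-|t|),&|t|\le L,\\0,&|t|\ge L.\end{cases}
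\]
If in addition $\widehat h\ge0$ on $\mathbb R$ and $D\ge0$ on $[0,L]$, then $v(0)=\kappa(L)$.
\end{lemma}
\begin{proof}
We have $\widehat f(0)=L^2\,\widehat h(0)=2L^2\sum_kk\,g(kL)$, which equals $\kappa(L)$ by \eqref{eq:kprime}. Next, $f''(t)=h(t+L)-2h(t)+h(t-L)$. For $t\ge L$ the sums telescope to $f''(t)=-g'(t)=K''(t)$. Both functions vanish at infinity, so $f=K$ on $[L,\infty)$. For $t=L-u\in[0,L]$ the same formula gives
\[
K''(t)-f''(t)=\sum_kk\big(g'(kL+u)-g'(kL-u)\big)=D''(u).
\]
Integrating twice from $t=L$ proves the identity. Finally $\widehat\Delta\ge0$, so the two additional assumptions give $\widehat f\ge0$ and $f\le K$. Lemma~\ref{lem:lp} then yields $v(0)\ge\widehat f(0)=\kappa(L)$.
\end{proof}

\subsection{Gamma Service Times}

We choose the unit of time so that $g(t)=t^{n-1}e^{-t}/\Gamma(n)$, where the shape $n$ is real. This law is regular for $n>2$. We verify the test separately for $n\ge4$ and for $2<n<4$. In the first range put $m=n-1$ and $\tau_{1,2}=m\mp\sqrt m$, so that
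\begin{equation}\label{eq:g2}
g''(t)=(t-\tau_1)(t-\tau_2)\,t^{m-2}e^{-t}/\Gamma(n).
\end{equation}
We begin by placing the batch interval beyond the last inflection point.

\begin{lemma}\label{lem:locate}
If $n\ge4$, then $\kappa'(L)=0$ for some $L>\tau_2$.
\end{lemma}
\begin{proof}
It suffices to show that the sum in \eqref{eq:kprime} exceeds $1/2$ at $L=\tau_2$. For $t>m$, log-concavity gives $K(t)\le t\,g(t)/(t-m)$. Since $2\tau_2-m>4$, the terms with $k\ge3$ are nonnegative and the term with $k=2$ is at least $\frac34\cdot2\tau_2\,g(2\tau_2)$. Write
\[
w=\sqrt m,\qquad y=\tfrac32\,2^me^{-m-w},\qquad
E(z)=\frac{g(m+zw)}{g(m)}=\exp\Big(-\int_0^z\frac{x\,dx}{1+x/w}\Big).
\]
The sum is then at least
\begin{equation}\label{eq:lower}
(1+y)\,\tau_2\,g(\tau_2)-K(\tau_2)=w\,g(m)\Big[(1+y)(1+w)E(1)-\int_1^\infty E(z)\,dz\Big].
\end{equation}
At $m=3$ we have $y>0.105$, $\tau_2g(\tau_2)>0.736$ and $K(\tau_2)<0.305$, so \eqref{eq:lower} exceeds $0.508$.

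We claim that \eqref{eq:lower} increases in $m\ge3$. The factor $w\,g(m)=m^{m+1/2}e^{-m}/\Gamma(m+1)$ increases, because the remainder in Stirling's formula decreases. Each $E(z)$ decreases. Furthermore,
\begin{align*}
\frac{d}{dm}\log\big((1+w)E(1)\big)&=\log\Big(1+\frac1w\Big)-\frac1{1+w}\ge\frac1{2(1+w)^2},\\
\frac{d}{dm}\log(1+y)&\ge-y\Big(1-\log2+\frac1{2w}\Big)\ge-0.6\,y .
\end{align*}
The logarithmic derivative of $(1+w)^2y$ is $\frac1{w(1+w)}-\frac1{2w}-1+\log2<0$, and $(1+w)^2y<0.79$ at $m=3$. The two displayed derivatives thus have a positive sum, which proves the claim.
\end{proof}

\begin{proposition}\label{prop:large}
Let $n\ge4$, and let $L>\tau_2$ satisfy $\kappa'(L)=0$. Then $\widehat h>0$ on $\mathbb R$ and $D>0$ on $(0,L)$.
\end{proposition}
\begin{proof}
\textbf{Positivity of $\widehat h$.} Let $\chi(t)=(1+|t|)e^{-|t|}$. By P\'olya's criterion, $(1+|t|)^{-2}=\int\cos(\omega t)\,\pi(d\omega)$ for a probability measure $\pi$. Integrating twice gives
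\[
-\log\chi(t)=\int\frac{1-\cos\omega t}{\omega^2}\,\pi(d\omega).
\]
By the L\'evy--Khintchine formula, every positive power of $\chi$ is a characteristic function. For $a>\tau_2$, direct substitution shows that
\[
\frac{g'(a+|t|)}{g'(a)}=\chi\Big(\frac t{a-m}\Big)\,\chi\Big(\frac ta\Big)^{m-1}\exp\Big(-\frac{(a-\tau_1)(a-\tau_2)}{a(a-m)}\,|t|\Big).
\]
This is the characteristic function of a law convolved with a Cauchy law, so its Fourier transform is strictly positive. As $g'(a)<0$, summing over $a=kL$ gives $\widehat h>0$.

\textbf{Positivity of $D$.} For $0<u<L$ put $t=L-u$. By \eqref{eq:D3}, $D'''(u)$ equals $g''(t)$ plus a combination, with positive weights, of terms $g''(s)$. Here $s=jL-t$ with $j\ge2$, or $s=jL+t$ with $j\ge1$. In each case $s>\tau_2$, so $g''(s)>0$. Thus $D'''$ can vanish only when $\tau_1<t<\tau_2$. On that interval \eqref{eq:g2} gives
\[
\frac{d^2}{dt^2}\log\frac{g''(s)}{-g''(t)}=Q(t)-Q(s),\qquad
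Q(x)=\frac1{(x-\tau_1)^2}+\frac1{(x-\tau_2)^2}+\frac{m-2}{x^2}.
\]
If $s\ge2L-t$, then $s-\tau_1>t-\tau_1$ and $s-\tau_2>\tau_2-t$. If $s\ge L+t$, then $s-\tau_2>t-\tau_1$ and $s-\tau_1>\tau_2-t$. Since also $s>t$, we have $Q(s)<Q(t)$ in both cases. Every ratio $g''(s)/(-g''(t))$ is therefore strictly convex in $t$, and so is $D'''(L-t)/(-g''(t))$. Hence $D'''$ has at most two zeros in $(0,L)$.

If $D$ had a zero in $(0,L)$, then \eqref{eq:zeros} and Rolle's theorem would give three zeros of $D'''$ there. So $D$ has no such zero, and it is positive because $D'''(0)>0$.
\end{proof}

For smaller shapes the batch interval can lie below $\tau_2$, and the individual terms of $h$ need not be positive definite. We then use the equation $\kappa'(L)=0$ to cancel the negative contributions.

\begin{proposition}\label{prop:small}
Let $2<n<4$. Then $\kappa'$ has a zero $L>0$, and for any such zero $\widehat h>0$ on $\mathbb R$ and $D>0$ on $(0,L)$.
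\end{proposition}
\begin{proof}
By \eqref{eq:Khat},
\begin{equation}\label{eq:gammahat}
\widehat K(\omega)=\frac{2\sin(n\arctan\omega)}{\omega\,(1+\omega^2)^{n/2}},
\end{equation}
which is negative for all large $\omega$. Poisson summation gives $\kappa(L)=\sum_{j\in\mathbb Z}\widehat K(\omega_j)$ with $\omega_j=2\pi j/L$. Thus $\kappa(L)<2n=\kappa(0+)$ for small $L$. Since $\kappa(L)\ge L$, the function $\kappa$ attains its minimum. Fix any $L$ with $\kappa'(L)=0$.

\textbf{Step 1: a Gaussian mixture with one sign change.} Let $\ell(x)=x^{-3/2}e^{-1/(4x)}/(2\sqrt\pi)$ for $x>0$, and $\ell(x)=0$ otherwise. Its Laplace transform is $e^{-\sqrt z}$. With $\alpha=(n-2)/2\in(0,1)$, define
\[
M(x)=\int_0^\infty\frac{\ell(x)-\ell(x-r)}{r^{1+\alpha}}\,dr
=\frac{\ell(x)}{x^{\alpha}}\int_0^\infty\Big(1-\frac{\ell(x(1-r))}{\ell(x)}\Big)\frac{dr}{r^{1+\alpha}} .
\]
Since $\int|\ell(x)-\ell(x-r)|\,dx=O(\min\{r,1\})$, the function $M$ is integrable and has integral zero. Its Laplace transform is a positive multiple of $z^\alpha e^{-\sqrt z}$, and it vanishes faster than every power at $0$. Setting $z=t^2$ gives
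\begin{equation}\label{eq:mix}
g(t)=C\int_0^\infty p_x(t)M(x)\,dx,\qquad p_x(t)=te^{-xt^2},\quad C>0 .
\end{equation}
For $0<r<1$, the ratio $\ell(x(1-r))/\ell(x)=(1-r)^{-3/2}\exp\big(-r/(4x(1-r))\big)$ is strictly increasing in $x$. Hence there is an $x_0$ such that $M>0$ on $(0,x_0)$ and $M<0$ on $(x_0,\infty)$.

\textbf{Step 2: positivity of $\widehat h$.} Fix $\omega$. For a function $p$ on $[0,\infty)$, let $K_p(t)=\int_t^\infty p$ and
\begin{align*}
\cA[p]&=K_p(0)-2\sum_k\big(kL\,p(kL)-K_p(kL)\big),\\
\cB[p]&=-2\sum_kk\int_0^\infty p'(kL+t)\cos(\omega t)\,dt .
\end{align*}
Then $\cA[g]=\kappa'(L)=0$ and $\cB[g]=\widehat h(\omega)$. For $p=p_x$, these expressions remain $O(1+x^{-3/2})$ when every term and integrand is replaced by its absolute value. This justifies the interchanges of integrals below.

Put $s=1/(4x)$ and $\gamma_s=p_x/(2\sqrt\pi s^{3/2})$. Poisson summation gives $L\sum_{k\in\mathbb Z}K_{\gamma_s}(|k|L)=2\sum_{j\in\mathbb Z}e^{-\omega_j^2s}$. Differentiating in $L$, we find
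\[
\cA[\gamma_s]=\frac{8s}{L}\sum_{j\ge1}\omega_j^2e^{-\omega_j^2s}.
\]
So $\cA[\gamma_s]\,e^{\omega_1^2s}/s$ is positive and strictly decreasing in $s$. On the other hand, $\int_0^\infty e^{-a^2s}\gamma_s(t)\,ds=e^{-at}$ for $a,t>0$. By the product formula for $\sinh$,
\[
\int_0^\infty e^{-a^2s}\,\cB[\gamma_s]\,ds=\frac{a^2}{2(a^2+\omega^2)\sinh^2(aL/2)}
=\frac{2}{L^2(a^2+\omega^2)}\prod_{j\ge1}\Big(1+\frac{a^2}{\omega_j^2}\Big)^{-2}.
\]
As a function of $a^2$, the right side is $(a^2+\omega_1^2)^{-2}$ times the Laplace transform of a nonzero positive measure $\rho$ on $[0,\infty)$. Inverting the transform gives
\[
\cB[\gamma_s]\,\frac{e^{\omega_1^2s}}{s}=\int\Big(1-\frac rs\Big)^+e^{\omega_1^2r}\,\rho(dr),
\]
which is nonnegative, nondecreasing in $s$ and not identically zero. Consequently the continuous function $R(x)=\cB[p_x]/\cA[p_x]$ is nonincreasing and not constant. From \eqref{eq:mix} and $\cA[g]=0$,
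\[
\widehat h(\omega)=\cB[g]-R(x_0)\cA[g]=C\int_0^\infty\big(R(x)-R(x_0)\big)\,\cA[p_x]\,M(x)\,dx>0 .
\]

\textbf{Step 3: positivity of $D$.} Let $r=\lceil n\rceil-1\in\{2,3\}$, and let $\partial$ denote differentiation. The function $(\partial+1)^rg$ is a positive multiple of $t^{n-1-r}e^{-t}$. As $n-1-r\le0$, its $j$th derivative has the strict sign $(-1)^j$. Therefore $\xi=\partial^2(\partial-1)^r(\partial+1)^rg$ has the strict sign $(-1)^r$ on $(0,\infty)$. By \eqref{eq:D3},
\[
(\partial^2-1)^rD'''(u)=\sum_kk\big(\xi(kL-u)+\xi(kL+u)\big)\ne0\qquad(|u|<L).
\]
By Rolle's theorem, each of the operators $\partial$ and $\partial\pm1=e^{\mp u}\partial e^{\pm u}$ removes at most one zero, counted with multiplicity. So $D''$ has at most $2r+1\le7$ zeros in $(-L,L)$. Because $D$ and $D'$ vanish at $\pm L$, the function $D$ has at most five zeros in $(-L,L)$, and at least three of them are at the origin.

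Suppose that $D$ vanishes somewhere in $(0,L)$. Since $D$ is odd, this zero is unique and simple, and $D'''(0)\ne0$. By Step 2, $h$ has a strict maximum at $0$. Hence $D'''(0)=-2h'(0+)$ is positive, and so is $D''(L)=-f''(0)=2(h(0)-h(L))$, where we used $g'(0)=0$. Thus $D$ is positive near both ends of $(0,L)$, which is impossible with a single simple zero. So $D$ has no zero in $(0,L)$, and $D''(L)>0$ shows that it is positive.
\end{proof}

We now have all that we need for our main result.

\begin{theorem}\label{thm:main}
Let the service times be gamma distributed with shape $n>0$ and mean $1/\mu$. If $n\le2$, then $v(0)=2/\mu$. If $n>2$, then $\kappa$ has a unique minimizer $L^*$, and
\[
v(0)=\kappa(L^*)<2/\mu .
\]
In this case the following also hold.
\begin{enumerate}
\item[(i)] Admissible systems satisfy $\Ob\ge\lambda\kappa(L^*)-o(\lambda)$ as $\lambda\to\infty$.
\item[(ii)] Open-loop systems satisfy $\Ob\ge\lambda\kappa(L^*)-1$ for every $\lambda$. If $\lambda L^*$ is an integer, equality holds when $\lambda L^*$ customers arrive every $L^*$ time units and are served at once.
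\item[(iii)] If an open-loop system attains equality and its times $(t_i)$ come from a stationary point process, then that process is this batch schedule with a uniform random phase.
\end{enumerate}
\end{theorem}
\begin{proof}
Formula \eqref{eq:gammahat} holds for all $n>0$ and is nonnegative for $n\le2$, so Corollary~\ref{cor:steady}(i) settles that case. For $n>2$, Lemma~\ref{lem:locate} and Propositions~\ref{prop:large} and~\ref{prop:small} give an $L$ with $\kappa'(L)=0$, $\widehat h>0$, and $D>0$ on $(0,L)$. By Lemma~\ref{lem:test}, $v(0)=\kappa(L)$, so $L$ minimizes $\kappa$. The inequality $v(0)<2/\mu$ is Corollary~\ref{cor:steady}(ii). With $L^*=L$, parts (i) and (ii) follow from Theorem~\ref{thm:fluid} and \eqref{eq:kappa}.

For (iii), finiteness of $\Ob$ implies that the process has locally finite second moments. Let $A$ be its reduced second moment measure, with the diagonal included. Then $\lambda(\Ob+1)\ge\int K\,dA$. There is a positive measure $\Sigma$, the Bartlett spectrum \cite[Chapter~8]{dvj}, such that
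\[
\int F\,dA=\lambda^2\widehat F(0)+\int\widehat F\,d\Sigma
\]
for even Schwartz functions $F$. Convolving with a narrow Gaussian extends this identity to $f$ and $\Delta$. Indeed, both are continuous and decay exponentially, $A$ is translation bounded, and the right side converges monotonically. Therefore
\[
\lambda(\Ob+1)\ge\lambda^2\kappa(L)+\int(K-f)\,dA+\int\widehat\Delta\,\widehat h\,d\Sigma .
\]
Under equality both integrals vanish. The first shows that almost surely no two points are at a distance in $(0,L)$. The second gives $\int\widehat\Delta\,d\Sigma=0$, and this integral is the variance of the number of points in an interval of length $L$. So almost surely every interval $(s,s+L]$ with rational $s$ holds exactly $\lambda L$ points, all at one instant. This proves (iii).

Finally, if $L'$ also minimizes $\kappa$, then single arrivals with spacing $L'$ and a uniform phase attain equality in (ii). By (iii), $L'=L$.
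\end{proof}

\begin{remark}[Other throughputs]
If $\lambda L^*$ is not an integer, use the interval $\lceil\lambda L^*\rceil/\lambda$. As $\kappa'(L^*)=0$, this schedule comes within $O(1/\lambda)$ of the bound in (ii).
\end{remark}

Batches create peaks, and so they need more servers than steady arrivals do. No other policy reaches the minimum with substantially fewer.

\begin{theorem}\label{thm:staff}
Let the service times be gamma distributed with shape $n>2$. Any sequence of admissible systems with $\lambda\to\infty$ and $\Ob/\lambda\to\kappa(L^*)$ satisfies
\[
\liminf\frac c\lambda\ge\frac{\kappa(L^*)+L^*}{2},
\]
and there is such a sequence for which $c/\lambda$ converges to this value.
\end{theorem}
\begin{proof}
Write $L=L^*$ and fix $0<\delta<L/2$. In our unit of time the hazard rate is at most one, so $K(x+\delta)\ge e^{-\delta}K(x)$ for $x\ge0$. For a probability measure $\nu$ we have $\|q_\nu\|\ge\int q_\nu(t+\delta)\,\nu(dt)$. Symmetrizing this double integral, with $x=t-s$, gives
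\[
2\|q_\nu\|\ge\iint\big(K(|x|+\delta)+K(\delta-|x|)\mathbf 1_{\{|x|\le\delta\}}\big)\,d\nu\,d\nu
\ge e^{-\delta}\iint\big(K(x)+\mathbf 1_{\{|x|\le\delta\}}\big)\,d\nu\,d\nu .
\]
Since $K-f\ge0$, with strict inequality on $[\delta,L-\delta]$, there is a $B>0$ such that
\[
\mathbf 1_{\{|x|\le\delta\}}+B\,(K-f)(x)\ge\Big(1-\frac{|x|}{L-\delta}\Big)^+ .
\]
It follows that $B\cE(\nu)+2e^\delta\|q_\nu\|\ge\iint F(x)\,d\nu\,d\nu$, where $F(x)=(B+1)f(x)+(1-|x|/(L-\delta))^+$. Lemma~\ref{lem:lp} and Theorem~\ref{thm:fluid}(i), with $\beta=2e^\delta/B$, give
\[
B\,\Ob+2e^\delta c\ge\big((B+1)\kappa(L)+L-\delta\big)\lambda-o(\lambda).
\]
Hence $2e^\delta\liminf c/\lambda\ge\kappa(L)+L-\delta$. Now let $\delta\to0$.

Conversely, offer batches of size $b$ every $L$ time units to a loss system with $c=\lceil b(\kappa(L)+L)/(2L)\rceil$ servers. With infinitely many servers, the occupancy $Y$ just after a batch has mean and variance at most $b\sum_{k\ge0}K(kL)\le c$. The loss system turns away at most $(Y-c)^+$ customers of that batch, and $\E(Y-c)^+\le\sqrt c$. So $\lambda\sim b/L$ as $b\to\infty$. Losses only remove overlaps, so \eqref{eq:kappa} and Theorem~\ref{thm:main}(i) give $\Ob/\lambda\to\kappa(L)$.
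\end{proof}

\subsection{Other Service Distributions}\label{sec:other}

For sufficiently concentrated distributions, the test can be checked from the shape of the density alone.

\begin{proposition}\label{prop:shape}
Let $G$ be regular, let $\kappa'(L)=0$, and let $0<a\le b\le L$. Suppose that $g$ is convex on $[0,a]$ and on $[b,\infty)$, that $g''$ is nonincreasing on $[L,\infty)$, and that $g\ge\kappa(L)/L^2$ on $[a,b]$. Then $v(0)=\kappa(L)$, and parts (i) and (ii) of Theorem~\ref{thm:main} hold with $L^*=L$.
\end{proposition}
\begin{proof}
On $[0,\infty)$ the function $h$ is convex and decreases to zero, so $\widehat h\ge0$ by P\'olya's criterion. By \eqref{eq:D3}, $D'$ is convex on $[0,L-b]$ and on $[L-a,L]$. It is nonnegative on the first of these intervals by \eqref{eq:zeros}. On $[L-b,L-a]$, equation \eqref{eq:D1} gives $D'(u)\ge g(L-u)-\kappa(L)/L^2\ge0$. On $[L-a,L]$, convexity and $D'(L)=0$ show that once $D'$ is negative it stays nonpositive. So $D$ rises and then falls. As $D(0)=D(L)=0$, we have $D\ge0$. Lemma~\ref{lem:test} and Theorem~\ref{thm:fluid} complete the proof.
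\end{proof}

\begin{corollary}
Let $\log S$ be normal with standard deviation $\sigma>0$. Then $v(0)<2/\mu$. If $\sigma\le1/4$, then $v(0)=\min_L\kappa(L)$, and parts (i) and (ii) of Theorem~\ref{thm:main} hold at a minimizer.
\end{corollary}
\begin{proof}
The first claim is Corollary~\ref{cor:steady}(ii). For the second, scale $S$ to have median one and write $t=e^{\sigma z}$. Let $\phi$ and $\bar\Phi$ be the standard normal density and tail. Then $tg(t)-K(t)=\phi(z)/\sigma-\bar\Phi(z)$, which is positive for $z\ge1$. At $z_0=1.75-1.4\sigma\ge1.4$ this quantity decreases in $\sigma\le1/4$, so it is at least $4\phi(1.4)-\bar\Phi(1.4)>0.51$. By \eqref{eq:kprime}, $\kappa'$ has a zero $L>e^{\sigma z_0}$, and
\[
\frac{\kappa(L)}{L^2}\le e^{-1.4\sigma}\Big(1+2\sum_k\bar\Phi(1.4+4\log k)\Big)\le1.17\,e^{-1.4\sigma}\le\frac{0.207}{\sigma}.
\]
Differentiation gives
\[
g''=\frac{g}{(\sigma t)^2}\big((z+\sigma)(z+2\sigma)-1\big),\qquad
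g'''=-\frac{g}{(\sigma t)^3}(z+2\sigma)\big((z+2\sigma)^2-3-\sigma^2\big).
\]
Thus $g'''\le0$ for $z\ge z_0$. The set where $g''\le0$ is an interval $[a,b]$ on which $-1.14\le z+\sigma\le1$. So $b<L$, and on $[a,b]$ we have $g=e^{\sigma^2/2}\phi(z+\sigma)/\sigma\ge0.208/\sigma$. Proposition~\ref{prop:shape} applies.
\end{proof}

\subsection{Numerical Values}

Table~\ref{tab} evaluates Theorems~\ref{thm:main} and~\ref{thm:staff} by minimizing \eqref{eq:kappa}. The entries are rounded and are not used in the proofs. The gain from batching is small just above the transition and grows as service times become more predictable. By Corollary~\ref{cor:steady}(i), it can never exceed one half.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Shape $n$ & Interval $\mu L^*$ & Overlaps$/(\lambda/\mu)$ & Servers$/(\lambda/\mu)$ & Reduction\\
\hline\hline
3 & 0.99 & 1.98 & 1.49 & 1\%\\
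4 & 1.26 & 1.94 & 1.60 & 3\%\\
10 & 1.44 & 1.70 & 1.57 & 15\%\\
100 & 1.22 & 1.26 & 1.24 & 37\%\\
\hline
\end{tabular}
\caption{Optimal batch schedules for gamma service times at large throughput. The reduction is relative to $2\lambda/\mu$.}
\label{tab}
\end{table}

\section{Conclusion}\label{sec:conc}

We have characterized, to first order in the throughput, the least mean number of overlaps that an admissible system can achieve. For gamma service times the optimal design changes when the squared coefficient of variation crosses $1/2$. At or above this value nothing improves on steady arrivals to first order. Below it the optimum is a timetable of equal batches, whose interval and staffing level come from minimizing one explicit function of one variable.

Several questions remain. We have not found the optimal schedule for lognormal service times with $\sigma>1/4$, or for gamma service times when fewer servers are available than Theorem~\ref{thm:staff} requires. Our bounds do not cover appointment systems that know each service time in advance and group customers accordingly. Finally, we count all meetings equally, as contact tracing does. Weighting a meeting by its duration, as in \cite{kang,newman}, gives a different problem, and batches need not be optimal for it.

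\end{document}
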